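# On the limits of double preconditioning for interval parametric matrices with random rank one coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the regularity test for an interval parametric matrix can gain from the best possible double preconditioner. For an $n\times n$ matrix with $K\le n$ rank one coefficients whose left factors are linearly independent, Skalna and Hladík proposed a heuristic, the S0 strategy. We observe that it is optimal, and then determine how far it can be extended to $K=n+d$ parameters when the midpoint is the identity and the factors are independent standard Gaussian vectors. For $1\le d\le n$, with high probability, the optimal gain over one-sided preconditioning is $\min\{\sqrt n\,d^{-1/4},\,n/d\}$ up to logarithmic factors. For $d\le n^{2/3-\varepsilon}$ we find it up to a constant factor. The gain tends to infinity if $d=o(n)$ and stays bounded if $d\ge\varepsilon n$. The lower bounds on the spectral radius hold for all preconditioners, however ill-conditioned, and the matching preconditioners are explicit.

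**Keywords:** double preconditioning · interval parametric matrices · strong regularity · rank one uncertainty · random matrices

## 1 Introduction

Many methods for enclosing the solutions of an interval parametric linear system apply only when a certain spectral radius is less than one [7, 14]. Preconditioning is used to reduce this radius, so it is natural to ask how small it can be made.

Consider the family of matrices

$$\mathcal A(p)=I_n+\sum_{k=1}^K a_kb_k^Tp_k,\qquad p\in[-\delta,\delta]^K,\tag{1}$$

where $a_k,b_k\in\mathbb R^n$. Rank one coefficients of this kind are typical of electrical networks and trusses [11, 16]. We put

$$A=(a_1\ \dots\ a_K),\qquad B=(b_1\ \dots\ b_K),\qquad M=B^TA .$$

The family is *regular* if all its members are nonsingular. The exact criteria in [17] involve exponentially many tests, which is why sufficient conditions are used.

### 1.1 Notation and Gaussian matrices

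Absolute values and inequalities are understood entrywise. The spectral radius is $\rho(\cdot)$, the Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, continued by zeros. By $\operatorname{dist}_j(X)$ we denote the Frobenius distance from $X$ to the matrices of rank at most $j$. For index sets $\mathcal I,\mathcal J$, we write $u_{\mathcal I}$ for a subvector, $A_{\mathcal J}$ for a set of columns, and $M_{\mathcal I\mathcal J}$ for a submatrix.

The letters $c,C$ stand for positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript. A matrix is *Gaussian* if its entries are independent standard normal variables. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $K$. We use four known facts.

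**(G1)** A Gaussian $N\times l$ matrix $G$ with $N\ge l$ satisfies $\mathbb E\,\sigma_l(G)\ge\sqrt N-\sqrt l$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt l+t$ of $\sqrt N$ [2].

**(G2)** An $L$-Lipschitz function of a Gaussian vector exceeds its mean by $Lt$ or more with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean [9].

**(G3)** Let $\|\cdot\|_*\le L\|\cdot\|$ be a norm on $\mathbb R^N$, and let $G\in\mathbb R^{N\times l}$ and $\xi\in\mathbb R^N$ be Gaussian. With probability at least $1-2e^{-t^2/2}$, all unit vectors $z$ satisfy $\big|\|Gz\|_*-\mathbb E\|\xi\|_*\big|\le L(\sqrt l+t)$. This is the Chevet–Gordon inequality [9, Sect. 3.3] combined with (G2).

**(G4)** A uniformly distributed subspace of $\mathbb R^K$ of codimension $d$ has the following property with probability at least $1-2e^{-cd}$: all its vectors satisfy $\|v\|_1\ge c\sqrt{d/\log(eK/d)}\,\|v\|$. This is the theorem of Kashin, Garnaev and Gluskin [5, 8]; see also [4, Chaps. 9–10].

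Suppose that $A,B$ are independent and Gaussian, and that $n\le K\le2n$. Then w.h.p.

$$\|A\|,\|B\|\le3\sqrt n,\qquad \min_{k,l}|M_{kl}|\ge n^{-3},\qquad \sum_{l\in\mathcal J}|M_{kl}|\ge cn^{3/2}\tag{2}$$

for all $k$ and all $\mathcal J$ with $|\mathcal J|\ge n/2$, and the same is true of $M^T$. The first bound is (G1). For the others, note that w.h.p. all $\|b_k\|\ge\sqrt n/2$. Given $b_k$, the numbers $M_{kl}/\|b_k\|$ are independent and standard normal. By Hoeffding's inequality, at most $n/4$ of them are below $1/10$ in modulus, except with probability $e^{-cn}$.

### 1.2 Preconditioning

Since the midpoint of (1) is the identity, left or right preconditioning by the midpoint inverse changes nothing. Skalna and Hladík [18] introduced *double preconditioning*, which replaces $\mathcal A(p)$ by $R\mathcal A(p)R^{-1}$. The interval hull of the new family is regular if and only if $\delta\beta(R)<1$, where

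$$\beta(R)=\rho\Big(\sum_{k=1}^K|Ra_kb_k^TR^{-1}|\Big).$$

Thus (1) is *strongly regular* in the sense of [18] if and only if $\delta\beta^*<1$, where $\beta^*=\inf_R\beta(R)$ and $R$ ranges over all nonsingular real matrices.

**Definition 1.** The *gain* of double preconditioning is $g=\beta(I_n)/\beta^*$. It is the factor by which the certified tolerance $\delta$ can be enlarged.

Finding the best $R$ is left open in [18]. For linearly independent $a_1,\dots,a_K$, the S0 strategy of that paper maps the $a_k$ to canonical unit vectors. It performed best in their random rank one experiments [18, Example 2], but it is not defined for $K>n$.

We study the Gaussian counterpart of the nonsymmetric variant of those experiments, with $K\ge n$. In this model, w.h.p.

$$nK/2\le\beta(I_n)\le 2nK.\tag{3}$$

Indeed, each entry of $|A||B^T|$ has mean $2K/\pi$ and is below $K/2$ with probability at most $e^{-cK}$, while $\beta(I_n)\le\|A\|_F\|B\|_F$.

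**Theorem 1.** *Let $A,B\in\mathbb R^{n\times K}$ be independent Gaussian matrices, where $K=n+d$ and $d\ge0$. Fix $\varepsilon\in(0,1/2)$. The following hold w.h.p.*

*(a) For every such $d$,*

$$c\Big(n^{3/2}\Big(1+\frac d{\log n}\Big)^{1/4}+\frac{nd}{\log^{13}n}\Big)\le\beta^*\le C\big(n^{3/2}(1+d)^{1/4}+nd\big).$$

*(b) If $d\le n^{2/3-\varepsilon}$, then $\beta^*\le C_\varepsilon n^{3/2}(1+d/\log n)^{1/4}$.*

*(c) If $d\ge\varepsilon n$, then $\beta^*\ge c_\varepsilon nK$.*

Table 1 restates the theorem by means of (3).

**Table 1.** The optimal gain in the Gaussian model

| Extra parameters | Order of $g$ | Determined up to |
|---|---|---|
| $0\le d\le\log n$ | $\sqrt n$ | a constant |
| $\log n\le d\le n^{2/3-\varepsilon}$ | $\sqrt n\,(\log n/d)^{1/4}$ | a constant depending on $\varepsilon$ |
| $n^{2/3-\varepsilon}\le d\le n$ | $\min\{\sqrt n\,d^{-1/4},\,n/d\}$ | logarithmic factors |
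| $d\ge\varepsilon n$ | $1$ | a constant depending on $\varepsilon$ |

The closest earlier bound comes from the regularity condition $\delta\rho(|M|)<1$ of Neumaier and Pownuk [11] and Popova [15, 16]. Popova showed that this condition is at least as strong as the left preconditioned test. In the same way one gets $\beta^*\ge\rho(|M|)$; see Proposition 1. However, w.h.p. $\rho(|M|)$ has order $n^{3/2}$ for all $0\le d\le n$, so this bound does not detect the decay in Table 1. The optimality results in [18] concern a single parameter. A related normalization problem, bounding individual entries by a common similarity, is treated in [3].

Our lower bounds compare the size of a net with a small ball probability. This scheme was used by Gluskin [6] and Szarek [19] for Banach–Mazur distances. A net of all preconditioners is too large for our purpose, since it has $n^2$ degrees of freedom and the extra parameters impose only about $nd$ conditions. Section 3.3 shows how to isolate those conditions.

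For the Gaussian model, the main consequences are the following:

- the order of the gain achieved by S0 at $K=n$ can be kept exactly when $d=O(\log n)$,
- an unbounded gain is possible whenever $d=o(n)$, and
- if the number of parameters exceeds the dimension by a fixed percentage, then no double preconditioner gains more than a constant factor.

## 2 Rank one matrices

Put $V=RA$ and $U=B^TR^{-1}$. Then

$$M=UV,\qquad \beta(R)=\rho(|V||U|)=\rho(|U||V|).\tag{4}$$

We denote the columns of $U$ by $u_1,\dots,u_n$ and the rows of $V$ by $v_1^T,\dots,v_n^T$. They lie in the row spaces of $B$ and $A$, respectively. If $A$ has rank $n$, then choosing $R$ is the same as choosing a basis $v_1,\dots,v_n$ of its row space. Notice also that deleting a parameter cannot increase $\beta^*$.

The question whether S0 is optimal, which was doubted in [18], has a short answer.

**Proposition 1.** *For arbitrary $A$ and $B$ we have $\beta^*\ge\rho(|M|)$. If $a_1,\dots,a_K$ are linearly independent, then S0 attains this bound.*

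*Proof.* The inequality follows from (4) and $|U||V|\ge|M|$. The S0 strategy gives $V=\binom{I_K}{0}$. Hence the first $K$ columns of $U$ form $M$, and $|U||V|=|M|$. ∎

*Remark 1.* The proposition covers any nonsingular midpoint $A^c$. The preconditioners allowed in [18] are $R(A^c)^{-1}$ on the left and $R^{-1}$ on the right, so it suffices to replace $a_k$ by $(A^c)^{-1}a_k$.

From now on, $A$ and $B$ are as in Theorem 1, $n$ is large, and

$$\kappa=(1+d/\log n)^{1/2}.$$

## 3 Lower bounds

### 3.1 Two probabilistic estimates

**Lemma 1.** *Let $j\ge0$, $h\ge1$ and $q\ge4h$ be integers with $j+q\le n$, and put $\tau=q/(8\sqrt n)$. Let $G_1\in\mathbb R^{n\times(j+q)}$ and $G_2\in\mathbb R^{n\times(j+2h)}$ be independent Gaussian matrices. Let $F$ be a fixed matrix, and suppose that $j=0$ or $F=0$. Then*

$$\mathbb P\big(\operatorname{dist}_j(G_1^TG_2-F)\le\sqrt h\,\tau^2\big)\le2e^{-h\tau^2/2}.$$

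*Proof.* First let $G$ be a Gaussian $N\times(i+h)$ matrix with $i+h+q/2\le N\le n$. Let $F'$ be fixed, with $i=0$ or $F'=0$. Then

$$\mathbb E\operatorname{dist}_i(G-F')\ge\mathbb E\operatorname{dist}_i(G)\ge\sqrt h\,\big(\sqrt N-\sqrt{i+h}\big)\ge2\sqrt h\,\tau .$$

For $i=0$, the first inequality follows from the symmetry of $G$ and the triangle inequality. The second one is (G1). As $\operatorname{dist}_i$ is 1-Lipschitz, (G2) gives

$$\mathbb P\big(\operatorname{dist}_i(G-F')\le\sqrt h\,\tau\big)\le e^{-h\tau^2/2}.\tag{5}$$

Apply (5) to $G_2$ with $i=j+h$ and $F'=0$. Outside the exceptional event, $\sigma_{j+h}(G_2)>\tau$. So $G_2Z=Z'\Sigma$, where $Z,Z'$ have $j+h$ orthonormal columns and $\Sigma$ is diagonal with entries greater than $\tau$. Consequently,

$$\operatorname{dist}_j(G_1^TG_2-F)\ge\tau\operatorname{dist}_j(G_1^TZ'-FZ\Sigma^{-1}).$$

Given $G_2$, the matrix $G_1^TZ'$ is Gaussian of size $(j+q)\times(j+h)$. Applying (5) with $i=j$ finishes the proof. ∎

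The next lemma says that a large submatrix of $M$ is not a sum of $n$ terms in which both factors are nearly sparse. It is a metric version of Valiant's counting argument for rigidity [21]. The rounding follows Maurey's empirical method [13].

**Lemma 2.** *For each $\alpha\in(0,1/2]$ there is $\theta>0$ such that the following holds w.h.p. for $0\le d\le n$. Whenever $|\mathcal I|=|\mathcal J|=\lceil\alpha n\rceil$ and $M_{\mathcal I\mathcal J}=\sum_{i=1}^nx_iy_i^T$, we have*

$$\sum_{i=1}^n\big(\|x_i\|_1\|y_i\|+\|x_i\|\|y_i\|_1\big)\ge\theta n^{5/2}.$$

*Proof.* Use Lemma 1 with $j=0$, $q=\lceil\alpha n\rceil$ and $h=\lfloor q/4\rfloor$, keeping $2h$ columns of $M_{\mathcal I\mathcal J}$. It yields $\eta=\eta(\alpha)>0$ such that, for fixed $\mathcal I,\mathcal J,F$,

$$\mathbb P\big(\|M_{\mathcal I\mathcal J}-F\|_F\le\eta n^{3/2}\big)\le2e^{-\eta n^2}.\tag{6}$$

Denote the $i$-th summand in the statement by $f_i$, and suppose that $\sum_i f_i<\theta n^{5/2}$ with $\theta<1/2$. Rescale so that $\|x_i\|=\|y_i\|$. Discard the terms with $\|x_i\|<1$; their sum has Frobenius norm at most $n$. For each remaining term, let $r_i$ be the power of two with $r_i\le\|x_i\|<2r_i$. Then $1\le r_i\le n^{5/4}$.

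Put $\lambda=\sqrt{\theta n}$. Round every entry of $x_i$ and $y_i$ to an adjacent multiple of $\lambda/r_i$, independently and without bias. This gives vectors $\tilde x_i,\tilde y_i$ with

$$\mathbb E\|\tilde x_i\|_1=\|x_i\|_1,\qquad\mathbb E\|\tilde x_i-x_i\|^2\le(\lambda/r_i)\|x_i\|_1,$$

and likewise for $\tilde y_i$. Hence

$$\mathbb E\|\tilde x_i\tilde y_i^T-x_iy_i^T\|_F^2\le2\lambda f_i+(\lambda/r_i)^2\|x_i\|_1\|y_i\|_1\le2\lambda f_i+4\lambda^2n.$$

The errors of different terms are independent and centered. So the expected squared error of the sum is at most $6\theta n^3$. The integer vector formed by all $r_i\tilde x_i/\lambda$ and $r_i\tilde y_i/\lambda$ has at most $2n^2$ entries, and its expected $\ell_1$ norm is at most $\sum_i f_i/\lambda\le\sqrt\theta\,n^2$.

By Markov's inequality, there is an outcome in which both quantities are at most three times these bounds. For it, $F=\sum_i\tilde x_i\tilde y_i^T$ satisfies

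$$\|M_{\mathcal I\mathcal J}-F\|_F\le n+\sqrt{18\theta}\,n^{3/2}.$$

There are at most $2^N\binom{D+N}{N}$ integer vectors in $\mathbb R^D$ with $\ell_1$ norm at most $N$. Therefore the number of possible triples $(\mathcal I,\mathcal J,F)$ is at most

$$\exp\big(C\sqrt\theta\log(1/\theta)\,n^2+Cn\log n\big).$$

For small $\theta$, the claim follows from (6) and the union bound. ∎

### 3.2 Few or many extra parameters

**Weights.** Let $0\le d\le n$, fix $\alpha\in(0,1/2]$, and suppose that $\beta(R)<\gamma$. The vector $w=(\gamma I_K-|U||V|)^{-1}(1,\dots,1)^T$ is positive and satisfies

$$|U||V|w\le\gamma w.\tag{7}$$

Let $\mathcal I$ index its $\lceil\alpha n\rceil$ smallest entries, and scale $w$ so that the largest of them is one. Summing (7) over $\mathcal I$ gives

$$\sum_i\|(u_i)_{\mathcal I}\|_1\;w^T|v_i|\le\gamma n.$$

The transposed matrix provides, in the same way, $w'$ and $\mathcal J$ with $\sum_i\|(v_i)_{\mathcal J}\|_1\,w'^T|u_i|\le\gamma n$.

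Suppose that, for some $\lambda>0$, we have $w^T|v|\ge\lambda\|v\|$ on the row space of $A$ and $w'^T|u|\ge\lambda\|u\|$ on the row space of $B$. Lemma 2, applied to $M_{\mathcal I\mathcal J}=\sum_i(u_i)_{\mathcal I}(v_i)_{\mathcal J}^T$, then gives

$$\gamma\ge\tfrac12\theta\lambda n^{3/2}.\tag{8}$$

Both row spaces are uniformly distributed and have codimension $d$, so (G4) applies to them. None of the events used here depends on $R$.

**Proposition 2.** *If $0\le d\le n$, then w.h.p. $\beta^*\ge cn^{3/2}\sqrt\kappa$.*

*Proof.* W.h.p., $\|v\|_1\ge c\kappa\|v\|$ on both row spaces. This is (G4) for $d\ge\log n$, and it is trivial otherwise.

Take $\alpha=1/2$. At least $n/2$ entries of $w$ are at least one. So (7) and (2) give $\gamma w_k\ge(|M|w)_k\ge cn^{3/2}$ for every $k$, and the same holds for $w'$. We may therefore use $\lambda=c\kappa n^{3/2}/\gamma$ in (8), which yields $\gamma^2\ge c\kappa n^3$. ∎

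**Proposition 3.** *If $d\ge\varepsilon n$, then w.h.p. $\beta^*\ge c_\varepsilon nK$.*

*Proof.* First let $d\le n$. By (G4) there is $\eta=\eta(\varepsilon)\in(0,1)$ such that w.h.p. $\|v\|_1\ge2\eta\sqrt n\|v\|$ on both row spaces. Take $\alpha=\eta^2/2$. The weights outside $\mathcal I$ are at least one, so

$$w^T|v|\ge\|v\|_1-\sqrt{|\mathcal I|}\,\|v\|\ge\eta\sqrt n\,\|v\|.$$

The same holds for $w'$, and (8) gives $\beta^*\ge c_\varepsilon n^2$. By deleting parameters, this proves the claim for $K\le C_0n$, where $C_0$ is any absolute constant.

Now let $K>C_0n$. Apply (G3) to $G=(A^T\ B^T)$ and the $\ell_1$ norm. W.h.p., for all $z\in\mathbb R^{2n}$,

$$\big|\|Gz\|_1-\sqrt{2/\pi}\,K\|z\|\big|\le3\sqrt{Kn}\,\|z\|.$$

Use the identity $\min(|s|,|t|)=|s|+|t|-\frac12|s+t|-\frac12|s-t|$. If $C_0$ is large, then all unit vectors $x,y$ satisfy

$$\sum_k\min(|a_k^Ty|,|b_k^Tx|)\ge(2-\sqrt2)\sqrt{2/\pi}\,K-11\sqrt{Kn}\ge0.4K.$$

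By the Cauchy–Schwarz inequality, $\sum_k|a_k^Ty||b_k^Tx|\ge0.16K$.

Let $y_i^T$ be the rows of $R$ and $x_j$ the columns of $R^{-1}$. Then $(|V||U|)_{ij}\ge0.16K\|y_i\|\|x_j\|$. Since $y_i^Tx_i=1$, we get $\beta(R)\ge0.16K\sum_i\|y_i\|\|x_i\|\ge0.16nK$. ∎

### 3.3 The intermediate range

It remains to obtain the term $nd$. If $\beta(R)$ is small, then $U$ and $V$, suitably scaled, are close to members of a small net. We show that these two approximations, together with a little discrete data, force an unlikely condition on $M$. The matrix $R$ itself is never approximated.

The net comes from entrywise sampling, an idea of Achlioptas and McSherry [1].

**Lemma 3.** *Let $n\le K\le2n$ and $1/n\le\mu\le1$. There is a set of at most $\exp(Cn\mu^{-2}\log^2n)$ matrices such that every $X\in\mathbb R^{n\times K}$ with $\||X|\|\le1$ is within spectral distance $\mu$ of one of them.*

*Proof.* Let $S=\left(\begin{smallmatrix}0&|X|\\|X|^T&0\end{smallmatrix}\right)$ and $\binom xy=(I_{n+K}-S/2)^{-1}(1,\dots,1)^T$. Then $x,y>0$, $|X|y\le2x$ and $|X|^Tx\le2y$. For $0<\lambda\le1$, put

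$$\pi_{il}=\min\Big\{1,\ \frac{|X_{il}|}{\lambda}\Big(\frac{x_i}{y_l}+\frac{y_l}{x_i}\Big)\Big\}.$$

Independently for all $i,l$, let $\tilde X_{il}=X_{il}/\pi_{il}$ with probability $\pi_{il}$, and $\tilde X_{il}=0$ otherwise. The expected number of nonzero entries is at most $2(n+K)/\lambda$, and all entries lie in $[-1,1]$.

The entries of $\tilde X-X$ are centered and bounded by $\lambda$. Their variances are at most $\lambda|X_{il}|\min(x_i/y_l,\,y_l/x_i)$, so they sum to at most $2\lambda$ in each row and column. The matrix Bernstein inequality [20, Theorem 1.6] gives

$$\mathbb P(\|\tilde X-X\|\ge t)\le(n+K)\exp\Big(-\frac{t^2/2}{2\lambda+\lambda t/3}\Big).$$

Take $t=\mu/2$ and $\lambda=c\mu^2/\log n$. Some outcome then has error at most $\mu/2$ and at most $Cn\mu^{-2}\log n$ nonzero entries. Rounding these entries to the nearest multiples of $\mu/K$ adds at most $\mu/2$ to the error. There are at most $n^C$ choices for the position and value of each entry. ∎

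The next lemma is deterministic. For a nonsingular $R$ and $t>0$, let

$$\nu(t)=\#\{i\le n:\sigma_i(R)\ge1/t\}.$$

**Lemma 4.** *Let $\bar A,\bar B\in\mathbb R^{n\times K}$ have norm at most one, let $W=\operatorname{diag}(w)$ with $w>0$, and let $0<\eta\le1/64$. Suppose that*

$$\|R\bar AW-V_0\|\le\eta,\qquad\|R^{-T}\bar BW^{-1}-U_0\|\le\eta.\tag{9}$$

*Let $\mathcal I\subseteq\{k:w_k\le s\}$ and $\mathcal J\subseteq\{k:w_k\ge t\}$, and assume that*

$$n_1=|\mathcal I|-n+\nu(t)>0,\qquad n_2=|\mathcal J|-\nu(s)>0 .$$

*Then there are $j\ge0$, matrices $P,Q$ with $j+n_1$ and $j+n_2$ orthonormal columns, and a matrix $F$, such that $j=0$ or $F=0$, and*

$$\sigma_{j+1}\big((\bar B_{\mathcal I}P)^T\bar A_{\mathcal J}Q-F\big)\le12\sqrt\eta .$$

*Moreover, $j,P,Q,F$ depend only on $\eta,V_0,U_0,W,\mathcal I,\mathcal J,s,t,\nu(s),\nu(t)$.*

*Proof.* Put $\Phi=(V_0W^{-1})_{\mathcal J}$ and $\Psi=(U_0W)_{\mathcal I}$. By (9),

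$$\|R\bar A_{\mathcal J}-\Phi\|\le\eta/t,\qquad\|R^{-T}\bar B_{\mathcal I}-\Psi\|\le\eta s.\tag{10}$$

Fix full singular value decompositions of $\Phi$ and $\Psi$.

*Case 1: $s/t\le\eta^{-3/2}$.* Let $j=0$. Let $Q$ consist of all right singular vectors of $\Phi$ except the first $\nu(s)$. Let $P$ consist of all those of $\Psi$ except the first $n-\nu(t)$. We have $\sigma_{\nu(s)+1}(R)\le1/s$ and $\sigma_{n-\nu(t)+1}(R^{-T})\le t$. So (10) gives

$$\|\Phi Q\|\le1/s+\eta/t,\qquad\|\Psi P\|\le t+\eta s.$$

Put $F=(\Psi P)^T\Phi Q$, and write $(\bar B_{\mathcal I}P)^T\bar A_{\mathcal J}Q=(R^{-T}\bar B_{\mathcal I}P)^T(R\bar A_{\mathcal J}Q)$. By (10), its distance from $F$ is at most

$$\eta s\Big(\frac1s+\frac\eta t\Big)+(t+\eta s)\frac\eta t+\frac{\eta^2s}t=2\eta+\frac{3\eta^2s}t\le5\sqrt\eta .$$

*Case 2: $s/t>\eta^{-3/2}$.* Let $j=\nu(s)-\nu(t)\ge0$. This time $Q$ omits the first $\nu(t)$ right singular vectors of $\Phi$, and $P$ omits the first $n-\nu(s)$ of $\Psi$. Put $F=0$. We write $\Pi_Y$ for the orthogonal projector onto a subspace $Y$.

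We claim that there is a subspace $Y\subseteq\mathbb R^n$ of dimension $\nu(t)$ such that

$$\|\Pi_Y\bar A_{\mathcal J}Q\|\le2\sqrt\eta,\qquad\|R^{-T}y\|\le\frac{2t}{\sqrt\eta}\|y\|\quad(y\in Y).\tag{11}$$

If $\|\Phi Q\|\le\sqrt\eta/t$, let $Y$ be spanned by the first $\nu(t)$ right singular vectors of $R$. Then $\|R^{-T}y\|\le t\|y\|$ on $Y$, and

$$\|\Pi_Y\bar A_{\mathcal J}Q\|\le t\|R\bar A_{\mathcal J}Q\|\le\sqrt\eta+\eta.$$

Otherwise, the first $\nu(t)$ singular values of $\Phi$ exceed $\sqrt\eta/t$. Let $Z$ be spanned by the corresponding left singular vectors, and put $Y=R^TZ$. For $y=R^Tz$ with $z\in Z$, (10) gives

$$\|y\|\ge\|\bar A_{\mathcal J}^TR^Tz\|\ge\frac{\sqrt\eta-\eta}t\|z\|\ge\frac{\sqrt\eta}{2t}\|z\|.$$

Since $z^T\Phi Q=0$, we also have $\|y^T\bar A_{\mathcal J}Q\|\le\eta\|z\|/t\le2\sqrt\eta\|y\|$. This proves (11).

Repeat the argument with $R^{-T},\bar B_{\mathcal I},\Psi,P,1/s$ in place of $R,\bar A_{\mathcal J},\Phi,Q,t$. We obtain a subspace $X$ of dimension $n-\nu(s)$ such that

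$$\|\Pi_X\bar B_{\mathcal I}P\|\le2\sqrt\eta,\qquad\|Rx\|\le\frac2{s\sqrt\eta}\|x\|\quad(x\in X).$$

The two subspaces are almost orthogonal. For $x\in X$ and $y\in Y$,

$$|y^Tx|=|(R^{-T}y)^TRx|\le\frac{4t}{\eta s}\|x\|\|y\|\le4\sqrt\eta\,\|x\|\|y\|.$$

As $4\sqrt\eta\le1/2$, we get $\|x\|+\|y\|\le2\|x+y\|$, and $X+Y$ has dimension $n-j$. The matrix $E=I_n-\Pi_X-\Pi_Y$ satisfies

$$\|E(x+y)\|=\|\Pi_Yx+\Pi_Xy\|\le8\sqrt\eta\,\|x+y\|,$$

so $\sigma_{j+1}(E)\le8\sqrt\eta$. Finally, $(\bar B_{\mathcal I}P)^T\bar A_{\mathcal J}Q$ differs from $(\bar B_{\mathcal I}P)^TE\bar A_{\mathcal J}Q$ by at most $4\sqrt\eta$ in norm. ∎

**Proposition 4.** *If $\sqrt n\le d\le n$, then w.h.p. $\beta^*\ge c\,nd/\log^{13}n$.*

*Proof.* Put $q=\lfloor n/(32\log n)\rfloor$. By deleting parameters, replace $d$ by $4h$, where $h=\lfloor\min(d,q)/4\rfloor$. This reduces $d$ by a factor of at most $C\log n$. So we may assume that $\sqrt n/2\le d=4h\le q$, and it suffices to prove

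$$\beta^*\ge\gamma:=c_1nd/\log^{12}n$$

for a small constant $c_1$. Put $\tau=q/(8\sqrt n)$ and $\eta=(\tau^2/(216n))^2$. Then $\tau^2$ has order $n/\log^2n$ and $\eta$ has order $\log^{-4}n$. Suppose that (2) holds and that $\beta(R)<\gamma$ for some $R$.

*Scaling.* The matrix $S=\left(\begin{smallmatrix}0&|U|\\|V|&0\end{smallmatrix}\right)$ has spectral radius less than $\sqrt\gamma$. As in (7), there are $x,y>0$ with $Sx\le\sqrt\gamma\,x$ and $S^Ty\le\sqrt\gamma\,y$. Put $\Delta=\operatorname{diag}(\sqrt{x_i/y_i})$. The Schur test with the vector $(\sqrt{x_iy_i})_i$ gives $\|\Delta^{-1}S\Delta\|\le\sqrt\gamma$.

Write $\Delta=\operatorname{diag}(W,D)$, where $W=\operatorname{diag}(w)$ has order $K$, and scale $\Delta$ so that $\min_kw_k=1$. Replace $R$ by $D^{-1}R$, and round each $w_k$ down to a power of two. Then

$$\||RAW|\|\le\sqrt\gamma,\qquad\||R^{-T}BW^{-1}|\|\le2\sqrt\gamma .$$

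In particular, $|M_{kl}|w_l/w_k\le2\gamma\le n^2$, so (2) implies $w_l\le n^5$ for all $l$. Thus the weights take at most $8\log n$ values. Some value $t_0$ is taken $\ell\ge n/(8\log n)$ times.

*Approximation.* Put $\bar A=A/(3\sqrt n)$ and $\bar B=B/(3\sqrt n)$. Take the set from Lemma 3 with $\mu=\eta\sqrt{n/\gamma}\in[1/n,1]$, and multiply it by $\sqrt{\gamma/n}$. This fixed set has at most $\exp(C\gamma\log^{10}n)$ members, and it contains $V_0,U_0$ satisfying (9).

*Choice of the index sets.* Let $\mathcal L$ index the $n-\nu(t_0)+2h$ smallest weights, and let $s_0$ be the largest of them. Consider two choices in Lemma 4.

- Take $\mathcal I=\mathcal L$, $\mathcal J=\{k:w_k\ge t_0\}$ and $(s,t)=(s_0,t_0)$. Then $n_1=2h$ and $n_2=\#\{k:w_k\ge t_0\}-\nu(s_0)$.
- Take $\mathcal I=\{k:w_k\le t_0\}$, let $\mathcal J$ be the complement of $\mathcal L$, and take $(s,t)=(t_0,s_0)$. Then $n_2=2h$ and $n_1=\#\{k:w_k\le t_0\}-n+\nu(s_0)$.

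The first $n_2$ and the second $n_1$ add up to $K+\ell-n\ge4q$. So, for one of the choices, one of $n_1,n_2$ equals $2h$ and the other is at least $2q$. Apply Lemma 4 to that choice. Since $j+2q\le K\le n+q$, we have $j+q\le n$.

Delete columns from the larger of $P,Q$ until it has $j+q$ columns, and trim $F$ accordingly. The other matrix has $j+2h$ columns. Therefore

$$\operatorname{dist}_j\big((B_{\mathcal I}P)^TA_{\mathcal J}Q-9nF\big)\le\sqrt{2h}\cdot108n\sqrt\eta\le\sqrt h\,\tau^2.\tag{12}$$

*Union bound.* Fix the data on which $j,P,Q,F$ depend. Then $B_{\mathcal I}P$ and $A_{\mathcal J}Q$ are independent Gaussian matrices. By Lemma 1, after transposition if necessary, (12) has probability at most $2\exp(-c\,nd/\log^2n)$. The number of possible data is at most $\exp(C\gamma\log^{10}n+Cn\log n)$. For small $c_1$, the product tends to zero. ∎

## 4 Extending the S0 strategy

For $d>0$, the rows of $V$ can no longer be canonical unit vectors. We append corrections to these vectors and place all corrections on a small set $\mathcal S$ of parameters, which receives a small weight in (7). A small weight is admissible only if the rows of $M$ indexed by $\mathcal S$ have cheap expansions in the new basis. To arrange this, we essentially include those rows in the basis.

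**The construction.** Let $1\le d<m$ and $\sqrt n\le m\le c_0n$, where $c_0$ is a small absolute constant. Let $\mathcal S$ consist of the last $m$ indices and $\mathcal F$ of the first $K-m$.

The kernel of $A$ is uniformly distributed. So we may assume that it is spanned by the columns of a Gaussian matrix $N\in\mathbb R^{K\times d}$, with $(A,N)$ independent of $B$. Split the rows of $N$ into $N_1$ and $N_2$ according to $\mathcal F$ and $\mathcal S$. Choose a *correction matrix* $\Xi\in\mathbb R^{(K-m)\times m}$, depending only on $N$, such that

$$N_1+\Xi N_2=0.\tag{13}$$

Let $O\in\mathbb R^{(m-d)\times m}$ have orthonormal rows and satisfy $ON_2=0$. Write $M_{\mathcal S\mathcal F}=n\,(D_1\ D_2)$ with $D_1\in\mathbb R^{m\times m}$, and put

$$T=\begin{pmatrix}D_1&D_2\\-D_2^T&I_{K-2m}\end{pmatrix},\qquad V=\begin{pmatrix}T&T\Xi\\0&O\end{pmatrix}.$$

The matrix $V$ has $n$ rows, and $VN=0$. If $T$ is nonsingular, then $V=RA$ for a unique nonsingular $R$. This is our preconditioner.

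**Lemma 5.** *Let $\lambda\ge1$ and let $L\ge1$ be fixed. Suppose that w.h.p. every row of $\Xi$ has $\ell_1$ norm at most $\lambda$ and Euclidean norm at most $L$, and that $\|\Xi\|\le L\sqrt{n/\log n}$. Then w.h.p. $T$ is nonsingular and*

$$\beta(R)\le C_L\big(n^{3/2}\sqrt\lambda+nm\big).$$

*Proof.* In this proof, constants may depend on $L$.

*Conditioning of $T$.* Write $A_{\mathcal F}=(A_1\ A_2)$, where $A_1$ has $m$ columns. Let $B_{\mathcal S}=Z\Gamma$ be a thin QR decomposition. Then $nD_i^T=(A_i^TZ)\Gamma$, and $A_i^TZ$ is Gaussian. If $c_0$ is small, then (G1) gives, w.h.p.,

$$\|D_1\|\le9\sqrt{m/n}\le1/32,\qquad1/4\le\sigma_m(D_2)\le\|D_2\|\le9.$$

So the Schur complement $D_1+D_2D_2^T$ has an inverse of norm at most 32. Hence $\|T^{-1}\|\le C$.

*The rows of $U$.* Split the $k$-th row of $U$ into parts $z_k^{(1)},z_k^{(2)},z_k^{(3)}$ of lengths $m$, $K-2m$ and $m-d$. From $M=UV$ we get

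$$(z_k^{(1)}\ z_k^{(2)})=b_k^TA_{\mathcal F}T^{-1},\qquad z_k^{(3)}O=M_{k\mathcal S}-b_k^TA_{\mathcal F}\Xi.$$

If $X$ is independent of $b_k$, then (G2) gives

$$\|b_k^TX\|\le\|X\|_F+2\sqrt{\log n}\,\|X\|$$

with probability at least $1-n^{-2}$. Apply this to $X=A_{\mathcal F}\Xi$ for all $k$, noting that $\|\Xi\|_F\le L\sqrt n$. For $k\in\mathcal F$, apply it also to the first $m$ columns of $A_{\mathcal F}T^{-1}$, which depend only on $A$ and $B_{\mathcal S}$. Together with (2), this shows that w.h.p.

$$\|b_k^TA_{\mathcal F}\Xi\|,\ \|z_k^{(2)}\|,\ \|z_k^{(3)}\|\le Cn\quad\text{for all }k,\qquad\|z_k^{(1)}\|\le C\sqrt{nm}\quad\text{for }k\in\mathcal F.$$

For $k\in\mathcal S$, the row $M_{k\mathcal F}/n$ is one of the first $m$ rows of $T$. So $z_k^{(1)}$ is $n$ times a canonical unit vector, and $z_k^{(2)}=0$.

*The rows of $V$.* Let $w_k=1$ on $\mathcal F$ and $w_k=\omega:=\lambda^{-1/2}$ on $\mathcal S$. We bound the three corresponding parts of $|V|w$.

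- The first $m$ rows of $V$ are $(M_{k\mathcal F}\ \ b_k^TA_{\mathcal F}\Xi)/n$ with $k\in\mathcal S$. They have norm at most $C$, so their entries in $|V|w$ are at most $C\sqrt n$.
- The next $K-2m$ rows form the matrix $(-D_2^T\ \ I_{K-2m}\ \ \Xi_2-D_2^T\Xi_1)$, where $\Xi_1$ consists of the first $m$ rows of $\Xi$ and $\Xi_2$ of the rest. Their entries in $|V|w$ are at most $1+\omega\lambda+\zeta_i$, where
$$\|\zeta\|\le\sqrt m\,\big(\|D_2\|_F+\|D_2^T\Xi_1\|_F\big)\le Cm.$$
- The last $m-d$ entries of $|V|w$ are at most $\omega\sqrt m$.

By the Cauchy–Schwarz inequality,

$$(|U||V|w)_k\le\begin{cases}C\big(n^{3/2}(1+\omega\lambda)+nm\big),&k\in\mathcal F,\\ C\big(n^{3/2}+\omega nm\big),&k\in\mathcal S.\end{cases}$$

Thus $|U||V|w\le C(n^{3/2}\sqrt\lambda+nm)\,w$, which bounds the spectral radius. ∎

**How to choose the corrections?** For large $d$, least squares is enough. For small $d$ we use linear programming. The underlying fact is the quotient property of Gaussian matrices (cf. Wojtaszczyk [22] and Litvak et al. [10]), whose short proof we include.

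**Proposition 5.** *The following hold w.h.p.*

*(i) If $\sqrt n\le d\le c_0n/4$, then $\beta^*\le C(n^{3/2}d^{1/4}+nd)$.*

*(ii) If $1\le d\le n^{2/3-\varepsilon}$, then $\beta^*\le C_\varepsilon n^{3/2}\sqrt\kappa$.*

*Proof.* (i) Take $m=4d$ and $\Xi=-N_1N_2^+$, where $N_2^+$ is the pseudoinverse. By (G1) and (G2), w.h.p. $\sigma_d(N_2)\ge\sqrt d/2$, $\|N_1\|\le3\sqrt n$, and all rows of $N$ have norm at most $2\sqrt d$. So the rows of $\Xi$ have Euclidean norm at most 4 and $\ell_1$ norm at most $8\sqrt d$. Moreover, $\|\Xi\|\le6\sqrt{n/d}$. Apply Lemma 5.

(ii) Take $m=\lceil\sqrt{n\kappa}\,\rceil$ and $r=d+\lceil\log n\rceil$. Then $m/r\ge n^{\varepsilon/2}$ for large $n$. Let

$$\Omega=\{x\in\mathbb R^m:\|x\|_1\le1,\ \|x\|_\infty\le1/r\}.$$

The support function $\|y\|_*$ of $\Omega$ is the mean of the $r$ largest $|y_k|$, and it is at most $\|y\|/\sqrt r$. Splitting the coordinates into $r$ nearly equal groups and taking the maximum in each shows that $\mathbb E\|\xi\|_*\ge c\sqrt{\log(m/r)}$.

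By (G3) with $t=\sqrt r$, w.h.p. $\|N_2z\|_*\ge c_\varepsilon\sqrt{\log n}\,\|z\|$ for all $z$. Equivalently, $N_2^T\Omega$ contains the Euclidean ball of radius $c_\varepsilon\sqrt{\log n}$. By (G2), w.h.p. all rows of $N_1$ have norm at most $3\sqrt r$.

Hence (13) has a solution whose rows lie in $\lambda\Omega$, where $\lambda=C_\varepsilon\sqrt{r/\log n}$ has order $\kappa$. Each row is found by a linear program and has Euclidean norm at most $\lambda/\sqrt r=C_\varepsilon/\sqrt{\log n}$. In particular, $\|\Xi\|\le\|\Xi\|_F\le C_\varepsilon\sqrt{n/\log n}$. Apply Lemma 5. ∎

*Proof of Theorem 1.* For $d=0$, Proposition 1 and (2) give $\beta^*=\rho(|M|)\le\|M\|_F\le9n^{3/2}$. Together with Proposition 5(ii), this proves (b). Part (c) is Proposition 3.

The upper bound in (a) follows from (b) with $\varepsilon=1/6$ when $d\le\sqrt n$. It follows from Proposition 5(i) when $\sqrt n\le d\le c_0n/4$, and from (3) for larger $d$.

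For $d\le n$, the lower bound in (a) follows from Propositions 2 and 4; when $d<\sqrt n$, its second term is smaller than the first. For $d>n$, it follows from (c). ∎

*Remark 2 (Comparison with the rank one condition).* For $0\le d\le n$, (2) gives $cn^{3/2}\le\rho(|M|)\le9n^{3/2}$. By Theorem 1, w.h.p. the ratio $\beta^*/\rho(|M|)$ stays bounded if $d=O(\log n)$, and it tends to infinity if $d/\log n\to\infty$. For $\varepsilon n\le d\le n$ it has order $\sqrt n$.

## 5 Conclusions

The S0 strategy is an optimal double preconditioner wherever it is defined. For Gaussian rank one coefficients, we have determined up to logarithmic factors what any extension of it can achieve. The optimal gain first decays like $d^{-1/4}$, changes to $n/d$ near $d=n^{2/3}$, and is bounded once $d$ is proportional to $n$. In that last range, double preconditioning is within a constant factor of one-sided preconditioning, much as it brings no improvement for standard interval matrices [12]. For $\log n\ll d\le n$, the $K\times K$ condition of Neumaier, Pownuk and Popova certifies asymptotically larger tolerances than every $n\times n$ double preconditioner.

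The results are asymptotic, and they concern the regularity test and not the width of enclosures. We have not tried to optimize the power of the logarithm in Proposition 4. The symmetric case $b_k=a_k$, other distributions, and coefficients of higher rank are not covered by our lower bounds.
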